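# Supersmooth Deconvolution: A Short Proof of the Global Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan showed that a density with a bounded $m$th derivative can be recovered from data with supersmooth errors only at a logarithmic rate under weighted $L_p$-loss ($1\le p\le\infty$), provided that the errors satisfy a local tail condition. We give a short, self-contained proof. It compares two explicit densities and bounds the overlap of the resulting data distributions by a single Fourier inversion. No hypercube of alternatives, $\chi^2$-calculation or pointwise lower bound is needed. The proof also weakens the tail condition to the existence of a moment of some positive order.

---

*Abbreviated title.* Global Lower Bound for Deconvolution.

*AMS subject classification.* Primary 62G20. Secondary 62G05.

*Key words and phrases.* Deconvolution, Fejér density, $L_p$-loss, minimax lower bound, supersmooth errors, two-point method.

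## 1. Introduction

Suppose that we observe $n$ independent copies $Y_1,\dots,Y_n$ of

$$Y=X+\varepsilon. \tag{1.1}$$

Here $X$ has an unknown density $f$, and $\varepsilon$ is independent of $X$, with known distribution $F_\varepsilon$ and characteristic function $\phi_\varepsilon$. We wish to estimate the derivative $f^{(l)}$ when $f$ belongs to

$$\mathcal C_{m,B}=\{f:\ f \text{ is a density and } \sup_x|f^{(m)}(x)|\le B\},$$

where $m\ge1$ is an integer and $B>0$. For a weight function $w\ge0$, the loss is measured by $\|u\|_{wp}=(\int|u|^pw\,dx)^{1/p}$, read as the essential supremum of $|u|$ under $w\,dx$ when $p=\infty$.

Write $\phi_u(t)=\int e^{itx}u(x)\,dx$, and let $\hat\phi_n$ be the empirical characteristic function of the data. The deconvolution kernel estimator (Carroll and Hall (1988), Stefanski and Carroll (1990)), with kernel $K$ and bandwidth $h_n$, is

$$\hat f_n^{(l)}(x)=\frac1{2\pi}\int(-it)^le^{-itx}\phi_K(th_n)\frac{\hat\phi_n(t)}{\phi_\varepsilon(t)}\,dt. \tag{1.2}$$

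The errors are called supersmooth when $|\phi_\varepsilon(t)|$ decays like $\exp(-|t|^\beta/\gamma)$. Under the conditions recalled in section 2, Fan (1992) proved that the optimal global rate is then $(\log n)^{-(m-l)/\beta}$, and that (1.2) attains it. Pointwise rates are due to Carroll and Hall (1988) and Fan (1991). Global results for normal and Cauchy errors were obtained independently by Zhang (1990).

The difficult half is the lower bound. Fan perturbs a density by a hypercube of local bumps. A theorem of Fan (1989) reduces the problem to bounding $\chi^2$-distances between neighboring vertices, and that bound is taken from Fan (1991). It rests on three estimates: a Plancherel bound for a convolved bump, a pointwise bound on its tails, and a pointwise lower bound on the density of the data. These are combined by splitting the integral at a large radius, and their tail exponents have to be matched. Dedecker and Michel (2013, section 2.2) give a detailed account of this route.

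Other arguments are available if derivatives of $\phi_\varepsilon$ are assumed to decay as well. The closest to ours is that of Delaigle and Meister (2008, Theorem 2.1), for $L_2$-loss over Sobolev classes, and we borrow their perturbation: the Fejér density times a cosine. They use a hypercube of such perturbations, add a Cauchy component to control the denominator of the $\chi^2$-distance, and apply a weighted Plancherel identity involving $\phi_\varepsilon'$. Butucea and Tsybakov (2008) treat infinitely differentiable densities with two hypotheses and the $\chi^2$-distance, assuming bounds on $\phi_\varepsilon'$ and $\phi_\varepsilon''$. Fan's hypotheses do not imply that these derivatives exist (Remark 2).

Our purpose is to prove Fan's lower bound in full without any of these estimates. The results are stated in section 2, and some remarks are collected in section 3. Section 4 contains the proofs.

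## 2. Global Rates of Convergence

Fan's lower bound has two hypotheses on the errors. The first is

$$|\phi_\varepsilon(t)|\le d_1|t|^{\beta_1}\exp(-|t|^\beta/\gamma)\quad\text{for all large }|t|, \tag{2.1}$$

where $\beta,\gamma>0$, $d_1\ge0$ and $\beta_1$ is real. The second is

$$P\{|\varepsilon-x|\le|x|^{\alpha_0}\}=O\big(|x|^{-(a-\alpha_0)}\big)\quad(|x|\to\infty), \tag{2.2}$$

where $0<\alpha_0<1$ and $a>1+\alpha_0$. We use only the following consequence of (2.2):

$$P\{|\varepsilon|>r\}=O(r^{-\delta})\quad(r\to\infty),\quad\text{for some }0<\delta\le1. \tag{2.3}$$

Indeed, summing (2.2) over the integers gives

$$P\{|\varepsilon|>r\}\le\sum_{|k|>r}P\{|\varepsilon-k|\le1\}=O\big(r^{-(a-\alpha_0-1)}\big).$$

Condition (2.3) says exactly that $|\varepsilon|$ has a finite moment of some positive order.

**Theorem 1.** *Assume (2.1), together with (2.2) or merely (2.3). Let $w$ be positive and continuous on some interval, and let $0\le l\le m$ and $1\le p\le\infty$. Then there is a constant $C_{p,l}>0$ such that every sequence of estimators $\hat T_n$ satisfies*

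$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal C_{m,B}}(\log n)^{(m-l)/\beta}E_f\|\hat T_n-f^{(l)}\|_{wp}>C_{p,l}. \tag{2.4}$$

The proof applies the two-point method of Le Cam (1973) to

$$f_\pm(x)=q(x)\,(1\pm\lambda^{-m}\cos\lambda x), \tag{2.5}$$

where $q$ is a Fejér density. The cosine oscillates over the whole interval at once, so one perturbation is enough. After convolution with $F_\varepsilon$, the two densities differ uniformly by at most any prescribed negative power of $n$, once $\lambda$ is a large enough multiple of $(\log n)^{1/\beta}$. We can therefore afford to integrate this uniform bound over a window of polynomial length, and by (2.3) such a window holds almost all of the mass. Since we never divide by a density, no pointwise tail estimates arise.

The observation that a one-dimensional subproblem can suffice is Fan's. Remark 1 of Fan (1992) reports it for the technical report Fan (1988), which we have not seen. Splitting at a large radius also occurs in his $\chi^2$-calculation. The simplification here comes from combining the pair (2.5) with a direct bound on the overlap, inequality (4.5) below.

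For completeness we include Fan's matching upper bound, with essentially his proof. It requires the following of the kernel.

**Condition 1:**

- $K$ is bounded and continuous, with $\int|y|^m|K(y)|\,dy<\infty$.
- $\phi_K$ vanishes outside $[-M_0,M_0]$, and $\phi_K(t)=1+O(|t|^m)$ as $t\to0$.

**Theorem 2** (Fan (1992)). *Suppose that $\phi_\varepsilon$ has no zeros and that*

$$|\phi_\varepsilon(t)|\ge d_2|t|^{\beta_2}\exp(-|t|^\beta/\gamma)\quad\text{for all large }|t|, \tag{2.6}$$

*where $\beta,\gamma,d_2>0$ and $\beta_2$ is real. Let $K$ satisfy Condition 1, let $w$ be integrable, and take $h_n=cM_0(2/\gamma)^{1/\beta}(\log n)^{-1/\beta}$ with $c>1$. Then, for $0\le l<m$ and $0<p\le\infty$,*

$$\sup_{f\in\mathcal C_{m,B}}E_f\|\hat f_n^{(l)}-f^{(l)}\|_{wp}=O\big((\log n)^{-(m-l)/\beta}\big).$$

Thus the rate is optimal whenever the hypotheses of both theorems hold with the same $\beta$. Normal errors ($\beta=2$) and Cauchy errors ($\beta=1$) satisfy all of the conditions on $\varepsilon$.

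## 3. Further Remarks

**Remark 1.** Condition (2.3) is strictly weaker than (2.2), even in the presence of (2.1). Let $\varepsilon=Z+N$, where $Z$ is standard normal and $N$ is independent of $Z$, so that (2.1) holds. If $P\{N=2^k\}=2^{-k}$ for $k\ge1$, then (2.3) holds with $\delta=1$, while (2.2) fails along $x=2^k$.

**Remark 2.** In the same example, take instead $P\{N=k\}$ proportional to $|k|^{-5/4}$ for integers $k\neq0$. Then (2.2) holds with $a=5/4$ and $\alpha_0=1/8$. The terms with $1/t\le k\le2/t$ show that $1-E\cos tN$ is at least a constant multiple of $t^{1/4}$ for small $t>0$. By periodicity, $\phi_\varepsilon(t)=e^{-t^2/2}E\cos tN$ is not differentiable at any multiple of $2\pi$. So Fan's theorem covers errors that violate the derivative conditions mentioned in section 1.

**Remark 3.** Theorem 1 does not depend on the details of our conventions. The densities (2.5) satisfy $\sup|f_\pm^{(j)}|\le B$ for every $0\le j\le m$, so these constraints may be added to the class. The bound is proved for $L_1$-loss on a compact interval, so for $p=\infty$ one may equally use $\sup|u|$ or $\sup w|u|$.

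## 4. Proofs

### 4.1. Proof of Theorem 1

Choose a compact interval $I$, of length $|I|>0$, on which $w\ge w_0>0$. Write $\|u\|_I=\int_I|u|$. By Hölder's inequality,

$$\|u\|_{wp}\ge w_0^{1/p}|I|^{1/p-1}\|u\|_I\qquad(1\le p\le\infty),$$

so it is enough to treat the loss $\|\cdot\|_I$. With $\delta$ as in (2.3), put

$$\lambda=(A\log n)^{1/\beta},\qquad A=4\gamma(1+1/\delta).$$

Throughout, $n$ is sufficiently large. In particular, $\lambda>1$.

*Step 1. The two densities.* Let $b=\min(1,B)$, and take the Fejér density

$$q(x)=\frac{1-\cos bx}{\pi bx^2},\qquad\phi_q(t)=(1-|t|/b)_+.$$

By Fourier inversion, $\sup|q^{(j)}|\le(2\pi)^{-1}\int|t|^j\phi_q(t)\,dt\le B/(2\pi)$ for all $j\ge0$. Set

$$v(x)=q(x)\cos\lambda x,\qquad f_\pm=q\pm\lambda^{-m}v.$$

Since $\phi_v(t)=\frac12\{\phi_q(t-\lambda)+\phi_q(t+\lambda)\}$, we have

$$\phi_v(t)=0\ \text{ for }|t|\le\lambda-1,\qquad\int|\phi_v|=b\le1. \tag{4.1}$$

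In particular $\int v=0$. As $|v|\le q$, both $f_+$ and $f_-$ are densities. Leibniz's rule gives, uniformly in $x$,

$$\lambda^{-j}v^{(j)}(x)=q(x)\cos(\lambda x+j\pi/2)+O(1/\lambda),\qquad0\le j\le m. \tag{4.2}$$

Hence $\sup|f_\pm^{(j)}|\le B/\pi+O(1/\lambda)\le B$ for $0\le j\le m$, and so $f_\pm\in\mathcal C_{m,B}$. By (4.2), the inequality $2|\cos\theta|\ge1+\cos2\theta$ and the Riemann–Lebesgue lemma,

$$\Delta:=\|f_+^{(l)}-f_-^{(l)}\|_I=2\lambda^{-m}\|v^{(l)}\|_I\ge\lambda^{-(m-l)}\Big(\int_Iq+o(1)\Big). \tag{4.3}$$

Here $\int_Iq>0$, because the zeros of $q$ are isolated.

*Step 2. The overlap.* Under $f_\pm$, one observation has density $g_\pm=g\pm\lambda^{-m}\,v*F_\varepsilon$, where $g=q*F_\varepsilon$. Fourier inversion, (4.1) and (2.1) give

$$\sup|v*F_\varepsilon|\le\frac1{2\pi}\int|\phi_v\phi_\varepsilon|\le\sup_{|t|\ge\lambda-1}|\phi_\varepsilon(t)|\le e^{-\lambda^\beta/(2\gamma)}=n^{-2-2/\delta}. \tag{4.4}$$

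Let $r=n^{2/\delta}$. Since $q(x)=O(x^{-2})$ and $\delta\le1$, condition (2.3) yields

$$\int_{|y|>r}g\le\int_{|x|>r/2}q+P\{|\varepsilon|>r/2\}=O(r^{-\delta})=O(n^{-2}).$$

The function $\min(g_+,g_-)=g-\lambda^{-m}|v*F_\varepsilon|$ is nonnegative. Therefore, by (4.4),

$$\rho:=\int\min(g_+,g_-)\ge\int_{-r}^{r}g-2r\sup|v*F_\varepsilon|\ge1-O(n^{-2}). \tag{4.5}$$

*Step 3. Conclusion.* Both joint densities $\prod_ig_\pm(y_i)$ are at least $\prod_i\min(g_+,g_-)(y_i)$, whose integral is $\rho^n$. For every sample, $\|\hat T_n-f_+^{(l)}\|_I+\|\hat T_n-f_-^{(l)}\|_I\ge\Delta$. Consequently,

$$E_{f_+}\|\hat T_n-f_+^{(l)}\|_I+E_{f_-}\|\hat T_n-f_-^{(l)}\|_I\ge\Delta\rho^n.$$

By (4.5), $\rho^n\to1$. Together with (4.3), this gives

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal C_{m,B}}(\log n)^{(m-l)/\beta}E_f\|\hat T_n-f^{(l)}\|_I\ge\frac12A^{-(m-l)/\beta}\int_Iq.$$

Thus (2.4) holds with $C_{p,l}=\frac14w_0^{1/p}|I|^{1/p-1}A^{-(m-l)/\beta}\int_Iq$. ∎

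### 4.2. Proof of Theorem 2

Since $w$ is integrable, it suffices to bound the risk in the supremum norm. Write $h=h_n$. Condition 1 implies that $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j<m$.

Because $E\hat\phi_n=\phi_f\phi_\varepsilon$, the mean of (1.2) is the $l$th derivative of $\int f(x-hy)K(y)\,dy$. The derivatives of $f$ up to order $m$ are $O(1+|x|^m)$, so we may differentiate under the integral sign. Taylor's formula for $f^{(l)}$ then gives

$$\sup_x|E\hat f_n^{(l)}(x)-f^{(l)}(x)|\le\frac{Bh^{m-l}}{(m-l)!}\int|y|^{m-l}|K(y)|\,dy,$$

which has the required order.

By (2.6), and since $\phi_\varepsilon$ is continuous and has no zeros, there is a constant $C$ such that $1/|\phi_\varepsilon(t)|\le C(1+|t|)^{|\beta_2|}\exp(|t|^\beta/\gamma)$ for all $t$. Also $E|\hat\phi_n(t)-E\hat\phi_n(t)|\le n^{-1/2}$. Hence, uniformly in $f$,

$$
\begin{aligned}
E\sup_x|\hat f_n^{(l)}(x)-E\hat f_n^{(l)}(x)|
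&\le\frac{\sup|\phi_K|}{2\pi\sqrt n}\int_{|t|\le M_0/h}\frac{|t|^l}{|\phi_\varepsilon(t)|}\,dt\\
&=O\Big(h^{-l-1-|\beta_2|}\,n^{-(1-c^{-\beta})/2}\Big),
\end{aligned}
$$

where we used $(M_0/h)^\beta/\gamma=\frac12c^{-\beta}\log n$. As $c>1$, this term tends to zero faster than any negative power of $\log n$. ∎
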